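\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\e}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\surf}{\operatorname{surf}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{How much heat can an axisymmetric fin with $N$ ribs dissipate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marck, Nadin and Privat showed, in a one-dimensional model, that a fin of given volume can carry an arbitrarily large heat flux if its profile oscillates near the inlet. We ask how many oscillations a given flux requires when the temperature solves the three-dimensional Laplace equation with constant Robin coefficients. Our fins are bodies of revolution $\{r<a(x)\}$ of fixed length, with $a\geq a_0>0$, inlet radius $R$, outlet radius $a_0$ and at most $N$ ribs. With or without a volume constraint, we compute the supremum of the normalized flux up to an error that stays bounded as $N\to+\infty$. It equals $\kappa N^{1/3}+\frac43a_0\log N+O(1)$ if $R>a_0$, where $\kappa$ is given by a scalar differential equation, and $4a_0\log N+O(1)$ if $R=a_0$. In the first case, all asymptotically optimal fins have the same rescaled core and the same distribution of ribs in the limit. We also show that a lateral surface $S\to+\infty$ can work at asymptotically full efficiency exactly when $S=o(N^{1/3})$, respectively $S=o(\log N)$.
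\end{abstract}

\noindent\textbf{Keywords:} heat conduction, shape optimization, Robin condition, oscillating boundary, volume constraint, surface constraint.

\medskip

\noindent\textbf{AMS classification:} 49Q10, 35J25, 35B40.

\section{Introduction}\label{sec:intro}

A fin is a piece of conducting material that carries heat from a hot device to a surrounding fluid. A simple way to improve it is to cut grooves into it, since the ribs left between the grooves enlarge the wetted surface and require no additional material. But each groove has to be machined, and heat has to reach each rib by conduction. One would therefore like to know what a given number of ribs can achieve.

The mathematical design of fins goes back to Schmidt \cite{Schmidt} and Duffin \cite{Duffin}; see also \cite{Barnes}. Our starting point is the work of Marck, Nadin and Privat \cite{MNP}. They consider a fin of revolution with radius $a(x)\geq a_0$, whose temperature depends on the abscissa $x$ only, and they keep the exact surface element $a\sqrt{1+a'^2}$. They prove that the flux is unbounded under a volume constraint, by means of profiles oscillating near the inlet. In the limit of fast oscillations, the added surface works as if it were at the inlet temperature. They also point out that a one-dimensional model is doubtful for such shapes, and they propose the three-dimensional problem, with fixed inlet and outlet, for further study.

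Much is known about Robin problems on \emph{prescribed} oscillating boundaries. Small oscillations modify the Robin coefficient \cite{DD,CFP}, and stacks of thin discs can be homogenized \cite{DM}. The closest estimates of a total flux that we know are those of David, Decio, Engelstein, Filoche, Mayboroda and Michetti \cite{lungs}. For pre-fractal domains with a source at a fixed distance from the boundary, they show that the flux is comparable to the Robin coefficient times the area, until it saturates at a finite value. In a fin the source touches the cooled boundary, and we shall see that there is no saturation. Optimal fins with a multidimensional temperature have also been computed numerically, for instance in \cite{BR}. These works do not estimate the best flux in terms of the number of oscillations, and we have not found this question in the literature. In spirit it is close to optimal location problems \cite{BSV}, where one seeks the limiting density of $N$ small objects.

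The purpose of this article is to answer this question for the fins of \cite{MNP} and the three-dimensional model proposed there. We fix the length, the inlet radius $R$ and the outlet radius $a_0$, and allow at most $N$ ribs of arbitrary positions, heights and shapes. The one-dimensional model gives an unbounded flux as soon as $N=1$. In three dimensions the best flux is finite, and we determine it up to a bounded error. It grows like $N^{1/3}$ if $R>a_0$, and only like $\log N$ if $R=a_0$, which is the geometry of the sequences in \cite{MNP}. Thus the unboundedness found in \cite{MNP} does hold in three dimensions, but at a cost in ribs that is cubic or exponential in the flux. When $R>a_0$ we also identify the limiting optimal shape.

Section \ref{sec:model} presents the model and two general estimates of the flux. The design problems are set in Section \ref{sec:pb}, the results are stated in Section \ref{sec:main}, and they are proved in Sections \ref{sec:p1} to \ref{sec:p4}. Section \ref{sec:ccl} treats a variable convective coefficient and discusses the scope of the results.

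\section{Modeling of a ribbed fin}\label{sec:model}

\subsection{Three-dimensional model of the temperature}

Fix $\ell>0$ and $R\geq a_0>0$. In cylindrical coordinates the fin is
$$
\Omega_a=\{0<x<\ell,\ 0\leq r<a(x)\},
$$
where the profile $a$ satisfies
\begin{itemize}
\item[$\mathbf{(H_1)}$] $a\in W^{1,\infty}(0,\ell)$ and $a\geq a_0$;
\item[$\mathbf{(H_2)}$] $a(0)=R$ and $a(\ell)=a_0$.
\end{itemize}
Its boundary consists of the inlet $\Gamma_i\subset\{x=0\}$, the outlet $\Gamma_o\subset\{x=\ell\}$ and the lateral surface $\Gamma_{lat}$. Let $k>0$ be the conductivity, $h>0$ and $h_r\geq0$ the convective coefficients, and $T_d>T_\infty$ the temperatures of the device and of the fluid. As in the last section of \cite{MNP}, the temperature solves
\begin{equation}\label{eq:T}
\begin{array}{ll}
\Delta T=0 & \text{in }\Omega_a,\\
T=T_d & \text{on }\Gamma_i,\\
-k\,\partial_\nu T=h(T-T_\infty) & \text{on }\Gamma_{lat},\\
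-k\,\partial_\nu T=h_r(T-T_\infty) & \text{on }\Gamma_o.
\end{array}
\end{equation}
We set $\beta=2h/k$, $\beta_r=h_r/k$ and $u=(T-T_\infty)/(T_d-T_\infty)$. By uniqueness, $u$ is a function of $(x,r)$.

\begin{definition}
The profile $a$ has at most $N$ ribs if there are points
$$
0\leq w_1\leq z_1\leq w_2\leq\dots\leq w_N\leq z_N\leq w_{N+1}=\ell
$$
such that $a$ is nondecreasing on each $[w_i,z_i]$, and nonincreasing on $[0,w_1]$ and on each $[z_i,w_{i+1}]$. The points $z_i$ are called crests. We denote by $\mathcal A_N$ the set of such profiles satisfying $\mathbf{(H_1)}$ and $\mathbf{(H_2)}$. The core of $a$ is the nonincreasing function $m(x)=\min_{[0,x]}a$.
\end{definition}

A unit of length is fixed, and $\ell_1=\frac12\min\{1,\ell,a_0\}$. The letters $C$ and $c$ denote positive constants depending only on $a_0,R,\ell,\beta,\beta_r$.

\subsection{The cost functional $F(a)$}

Let $F(a)$ be the heat flux entering through $\Gamma_i$, which is also the heat released to the fluid. Testing \eqref{eq:T} with $1-u$ gives $F(a)=k(T_d-T_\infty)E(a)$, where
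\begin{equation}\label{eq:E}
E(a)=\min_{\substack{v\in H^1(\Omega_a)\\ v=1\text{ on }\Gamma_i}}\ \int_{\Omega_a}|\nabla v|^2+\frac\beta2\int_{\Gamma_{lat}}v^2+\beta_r\int_{\Gamma_o}v^2 .
\end{equation}
The minimum is reached at $u$. Restricting it to functions of $x$ gives the Sturm--Liouville model of \cite{MNP}.

Our first estimate bounds the flux of any fin in terms of its core and its crests only.

\begin{proposition}\label{prop:up}
Let $a\in\mathcal A_N$, with core $m$ and crests $z_i$, and let $0<L\leq\ell_1$. Let $U:[0,L]\to[0,1]$ and $p:[0,L]\to[1,+\infty)$ be Lipschitz, with $U(0)=1$ and $U(L)=0$. Set $q=U^2/p$, and extend $U$ and $q$ by zero beyond $L$. Then
$$
E(a)\leq\pi B+4a_0\log\frac1L+C\mathcal R,
$$
where
\begin{align*}
B&=\int_0^L\Big(\frac{(1-U)^2}{x}|(m^2)'|+p\,m^2U^2\Big)dx+\frac{m(L)^2-a_0^2}{L}+\beta\sum_{i=1}^Nq(z_i),\\
\mathcal R&=1+\int_0^L\Big(xU'^2+\frac{(1-U)^2}{x}+\frac{U'^2}{p}+\frac{U^2p'^2}{p^3}+|q'|+\|q\|_\infty\frac{|p'|}{p}\Big)dx .
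\end{align*}
\end{proposition}

\begin{proof}
\emph{Step 1. A test function.} Let $b=a_0-L$. The map $x\mapsto m(x)-x$ decreases on $[0,L]$ from $R$ to $m(L)-L\geq b$, and its inverse $f$ is $1$-Lipschitz. Extend $f$ by $L$ on $[b,m(L)-L]$ and by $0$ on $[R,+\infty)$. For $r\leq b$, write $(x,r)=(s\sin\phi,\,b-s\cos\phi)$ with $s\geq0$ and $0\leq\phi\leq\pi/2$. Define
$$
v(x,r)=\begin{cases}
1-\dfrac{2\phi}{\pi}\min\{1,s/L\} & \text{if } r\leq b,\\[2mm]
1-x\,\dfrac{1-U(f(r))}{f(r)} & \text{if } r>b,\ x<f(r),\\[3mm]
U(x)\exp\big(-\frac12p(x)(r^2-m(x)^2)_+\big) & \text{if } r>b,\ f(r)\leq x\leq L,\\[1mm]
0 & \text{if } r>b,\ x>L.
\end{cases}
$$
The pieces match: $v=(1-x/L)_+$ on $\{r=b\}$ and $v=U(x)$ on $\{x=f(r),\ r\leq R\}$. Hence $v$ is Lipschitz on $\Omega_a$, and $v=1$ on $\Gamma_i$. We insert it in \eqref{eq:E}.

\smallskip
\emph{Step 2. Energy in the core.} In $\{r<b\}$ we have $|\nabla v|\leq2/L$ for $s<L$, and $|\nabla v|=2/(\pi s)$ for $s>L$. Since $2\pi r\leq2\pi a_0$, this region contributes at most $4a_0\log(1/L)+C$.

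In $\{r>b,\ x<f(r)\}$, the substitution $r=m(x)-x$ shows that the integral of $(\partial_xv)^2$ is
\begin{align*}
\int_b^R\frac{(1-U(f))^2}{f}\,2\pi r\,dr
&=\pi\frac{(m(L)-L)^2-b^2}{L}+2\pi\int_0^L\frac{(1-U)^2}{x}(m-x)(|m'|+1)\,dx\\
&\leq\pi\frac{m(L)^2-a_0^2}{L}+\pi\int_0^L\frac{(1-U)^2}{x}|(m^2)'|\,dx+C\mathcal R .
\end{align*}
In the same region, since $f'^2\leq|f'|$,
$$
\int_0^{f(r)}(\partial_rv)^2dx\leq\frac23\Big(fU'(f)^2+\frac{(1-U(f))^2}{f}\Big)|f'|.
$$
The integral of $(\partial_rv)^2$ is thus at most $C\mathcal R$. Finally, the layer $\{m(x)-x\leq r\leq m(x),\ x<L\}$, where $v=U(x)$, contributes at most $2\pi R\int_0^LxU'^2dx\leq C\mathcal R$.

\smallskip
\emph{Step 3. Energy in the ribs.} In $\{m(x)<r<a(x)\}$ use the variable $z=r^2-m(x)^2$, for which the volume element is $\pi\,dz\,dx$. The function $m$ is locally constant on $\{a>m\}$, so that
$$
|\nabla v|^2=\Big(p^2(m^2+z)U^2+\big(U'-\tfrac12Up'z\big)^2\Big)e^{-pz}.
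$$
Integrating over all $z>0$, we bound the contribution of this region by
$$
\pi\int_0^L\Big(p\,m^2U^2+U^2+\frac{2U'^2}{p}+\frac{U^2p'^2}{p^3}\Big)dx\leq\pi\int_0^Lp\,m^2U^2dx+C\mathcal R .
$$

\emph{Step 4. Boundary terms.} The outlet contributes at most $\pi\beta_ra_0^2$. Let $\zeta=a^2-m^2$. Then
$$
a\sqrt{1+a'^2}\leq a+\tfrac12|(m^2)'|+\tfrac12|\zeta'|,\qquad ae^{-p\zeta}\leq R+\sqrt\zeta\,e^{-\zeta}\leq R+1 .
$$
The lateral term of \eqref{eq:E} is therefore
$$
\pi\beta\int_0^La\sqrt{1+a'^2}\,U^2e^{-p\zeta}dx\leq C+\frac{\pi\beta}{2}\int_0^Lq\,pe^{-p\zeta}|\zeta'|\,dx .
$$
The function $\zeta$ vanishes on $[0,w_1]$. It is nondecreasing on $[w_i,z_i]$, where $m$ is constant. It is nonincreasing on $[z_i,w_{i+1}]$, where it equals $(a^2-m(z_i)^2)_+$. Let $J$ be the intersection of $[0,L]$ with one of these two intervals. From the identity
$$
pe^{-p\zeta}\zeta'=-(e^{-p\zeta})'-\frac{p'}{p}\,p\zeta e^{-p\zeta}
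$$
we get $\int_Jpe^{-p\zeta}|\zeta'|\leq1+\int_J|p'|/p$. Moreover $q\leq q(z_i)+\int_J|q'|$ on $J$. Summing over the $2N$ intervals gives
$$
\int_0^Lq\,pe^{-p\zeta}|\zeta'|\,dx\leq2\sum_{i=1}^Nq(z_i)+\mathcal R,
$$
which completes the proof.
\end{proof}

Our second estimate is a lower bound for profiles with nearly rectangular ribs, which we call \emph{combs}. A comb is built from three data:
\begin{itemize}
\item a Lipschitz function $\alpha$ with $\alpha(0)=R$, strictly decreasing on $[0,L]$ and equal to $a_0$ on $[L,\ell]$, where $0\leq L<\ell_1$ (and $L=0$ if $R=a_0$);
\item nodes $0\leq x_0<\dots<x_n\leq\ell$, for which we set $J_j=[x_{j-1},x_j]$, $t_j=x_j-x_{j-1}$ and $d_j=\alpha(x_{j-1})-\alpha(x_j)$;
\item a height $H>\max_jd_j$.
\end{itemize}
For $\sigma>0$, let $a_\sigma=\alpha$ outside $[x_0,x_n]$ and
\begin{equation}\label{eq:comb}
a_\sigma(x)=\alpha(x)+H\min\Big\{1,\frac{x-x_{j-1}}\sigma,\frac{x_j-x}\sigma\Big\},\qquad x\in J_j .
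\end{equation}
If $\sigma$ is small, $a_\sigma$ increases on $[x_{j-1},x_{j-1}+\sigma]$ and is nonincreasing on the rest of $J_j$, so that $a_\sigma\in\mathcal A_n$. On $J_j$, define $\gamma_j>0$, $g$ and $G$ by
\begin{equation}\label{eq:g}
\gamma_j^2=\frac{\beta}{t_j(1+\beta t_j)},\qquad\frac1g=d_j+\frac{\coth(\gamma_j(H-d_j))}{\gamma_j},\qquad G=\alpha g .
\end{equation}
Finally set
$$
K=\frac{\alpha|\alpha'|}{x}\ \text{ on }(0,L),\qquad K=\frac{2(a_0-x)}{\pi x}\ \text{ on }(L,\ell_1),\qquad K=0\ \text{ on }(\ell_1,\ell).
$$

\begin{proposition}\label{prop:low}
With this notation,
$$
\liminf_{\sigma\to0}E(a_\sigma)\geq2\pi\int_{x_0}^{x_n}\frac{GK}{G+K}\,dx .
$$
\end{proposition}

\begin{proof}
Let $\Sigma=\bigcup_j(x_{j-1}+\sigma,x_j-\sigma)$. For $x\in\Sigma$ the point $(x,\alpha(x))$ is interior to the fin, and we set $U(x)=u(x,\alpha(x))$. We estimate the energy of $u$ in three disjoint regions.

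Consider first the rib $\{x\in J_j,\ \alpha<r<a_\sigma\}$. For $\alpha(x_{j-1})<r<\alpha(x_j)+H$, its section at radius $r$ is an interval $(e,e')\supset J_j\cap\Sigma$ whose endpoints lie on $\Gamma_{lat}$. For every $x\in(e,e')$, the Cauchy--Schwarz inequality on each side of $x$ gives
$$
\int_e^{e'}(\partial_xu)^2+\frac\beta2\big(u(e,r)^2+u(e',r)^2\big)\geq\frac{2\,u(x,r)^2}{t_j+2/\beta}.
$$
Averaging in $x$, we see that the left-hand side is at least $\gamma_j^2\int_e^{e'}u^2$. The area element of $\Gamma_{lat}$ is at least $2\pi r|dr|$. Hence the energy of the rib, including its boundary term, is at least
$$
2\pi\int_{J_j\cap\Sigma}\alpha(x)\Big(\int_{\alpha(x)}^{\alpha(x_j)+H}(\partial_ru)^2dr+\gamma_j^2\int_{\alpha(x_{j-1})}^{\alpha(x_j)+H}u^2dr\Big)dx .
$$
On the range of the last integral, which has length $H-d_j$, use the elementary inequality $\int_0^l(w'^2+\gamma^2w^2)\geq\gamma\tanh(\gamma l)\,w(0)^2$. On the remaining range, of length at most $d_j$, use the Cauchy--Schwarz inequality. The bracket is then at least $gU^2$, so the ribs contribute at least $2\pi\int_\Sigma GU^2$.

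Next, in $\{a_0<r<\alpha(x)\}$, integrate $(\partial_xu)^2$ along the segments parallel to the axis that join the inlet to the points $(x,\alpha(x))$. This gives at least $2\pi\int_{\Sigma\cap(0,L)}K(1-U)^2$.

Last, in $\{r<a_0\}$, use the quarter circles of the $(x,r)$ plane centered at $(0,a_0)$. The one of radius $x\in\Sigma\cap(L,\ell_1)$ joins the inlet to $(x,a_0)$, has length $\pi x/2$, and lies in $\{r\geq a_0-x\}$. The tangential derivative of $u$ thus gives at least $2\pi\int_{\Sigma\cap(L,\ell_1)}K(1-U)^2$.

It remains to use $GU^2+K(1-U)^2\geq GK/(G+K)$ and to let $\sigma\to0$.
\end{proof}

We record two consequences of the definitions, the first of which uses $\coth z\leq1+1/z$:
\begin{equation}\label{eq:two}
\frac1g\leq d_j+\frac1{\gamma_j}+\frac1{\gamma_j^2(H-d_j)},\qquad\quad\frac{2\pi GK}{G+K}\geq\frac{4(a_0-x)}{x+1/g}\quad\text{if }L<x<\ell_1 .
\end{equation}

\section{Optimal design problems with a bounded number of ribs}

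\subsection{The optimal design problems}\label{sec:pb}

As in \cite{MNP}, let $\vol(a)=\int_0^\ell a^2$ and $\surf(a)=\int_0^\ell a\sqrt{1+a'^2}$. The fin has volume $\pi\vol(a)$ and lateral area $2\pi\surf(a)$.

\begin{quote}
\noindent\textbf{Optimal design problems with $N$ ribs.}
\textit{Given $V_0>\ell a_0^2$ and $S>0$, find the supremum of $F$ over
$$
\mathcal V_N=\{a\in\mathcal A_N,\ \vol(a)\leq V_0\}
$$
and over
$$
\mathcal S_{N,S}=\{a\in\mathcal A_N,\ \surf(a)\leq S\}.
$$}
\end{quote}

\begin{remark}\label{rk:1D}
In the one-dimensional model, the supremum over $\mathcal V_1$ is already infinite. Let $t=M^{-3}$ with $M$ large, and let $a$ be piecewise affine with values $R$, $M$, $a_0$, $a_0$ at $0$, $t/2$, $t$, $\ell$. Then $\vol(a)\leq\ell a_0^2+1/M$. If $v=v(x)$ takes its values in $[0,1]$, $v(0)=1$ and $\theta=\min_{[0,t]}v$, the energy in \eqref{eq:E} is at least $\pi a_0^2M^3(1-\theta)^2+\pi\beta(M^2-R^2)\theta^2$. This tends to $+\infty$ with $M$, uniformly in $\theta$.
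\end{remark}

The answer involves the scalar equation
\begin{equation}\label{eq:y}
y'(\theta)=\frac{2\theta^4(1-\theta)\,y}{D},\qquad D=y^2-\theta^4(1-\theta)^2,\qquad y(0)=y_0,
\end{equation}
and the function
$$
\rho(\theta)=a_0\exp\int_0^\theta\frac{2s^3(1-s)^2}{D(s)}\,ds .
$$

\begin{lemma}\label{lem:ode}
For every $y_0>0$, Equation \eqref{eq:y} has a smooth solution on $[0,1]$ with $D>0$. If $R>a_0$, there is exactly one $y_0$ such that $\rho(1)=R$.
\end{lemma}

\begin{proof}
As long as $D>0$, the solution increases. It stays bounded, because $y'$ is bounded where $y\geq1$. Suppose that $D\to0$ as $\theta\nearrow\theta_1\in(0,1]$. Since $y\geq y_0$, we have $\theta_1<1$. Then $y'$ and $D'$ tend to $+\infty$, which is impossible for a positive function $D$ tending to $0$.

The solutions are ordered and depend continuously on $y_0$. Hence $\rho(1)$ is a continuous and strictly decreasing function of $y_0$, and it tends to $a_0$ as $y_0\to+\infty$. Since $\rho'/\rho=\frac{1-\theta}\theta\,y'/y$ and $D(1/2)>0$, we also have $\rho(1)/a_0\geq y(1/2)/y_0\geq1/(8y_0)$. This tends to $+\infty$ as $y_0\to0$.
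\end{proof}

Assume $R>a_0$ and take this value of $y_0$. The function $X(\theta)=(1-\theta)^2/y(\theta)$ satisfies $X'=-2(1-\theta)y/D$. It therefore maps $[0,1]$ decreasingly onto $[0,\xi_0]$, where $\xi_0=1/y_0$. We set
\begin{equation}\label{eq:profile}
\Theta=X^{-1},\qquad P=\rho\circ\Theta,\qquad W=y\circ\Theta,\qquad I=\int_0^{\xi_0}P^2\Theta^4d\xi,
\end{equation}
and we extend $\Theta$ by $0$ and $P$ by $a_0$ beyond $\xi_0$. On $(0,\xi_0]$, the chain rule gives
\begin{equation}\label{eq:rel}
W=\frac{(1-\Theta)^2}{\xi},\qquad W'=-\Theta^4,\qquad\frac{P'}{P}=-\frac{(1-\Theta)\Theta^3}{W}=-\frac{\xi\,\Theta^3}{1-\Theta}.
\end{equation}
Since $y$ and $D$ lie between two positive constants, $P$ is Lipschitz and
\begin{equation}\label{eq:sqrt}
1-\Theta(\xi)\leq C\sqrt\xi,\qquad|\Theta'(\xi)|\leq C/\sqrt\xi .
\end{equation}

\begin{lemma}\label{lem:I}
One has
\begin{equation}\label{eq:id}
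\int_0^{\xi_0}P^2\Theta^3d\xi=\frac32I,\qquad W(0)R^2-W(\xi_0)a_0^2=2I,
\end{equation}
and
\begin{equation}\label{eq:Ibounds}
\frac{R^4-a_0^4}{30}\leq I^2\leq\frac{R^2(R^2-a_0^2)}{15}.
\end{equation}
\end{lemma}

\begin{proof}
The first two relations in \eqref{eq:rel} give $2\xi\Theta'=\xi^2\Theta^4/(1-\Theta)-(1-\Theta)$. Using the third one, we find
$$
(\xi P^2\Theta^4)'=3P^2\Theta^4-2P^2\Theta^3,\qquad(WP^2)'=P^2\Theta^4-2P^2\Theta^3 .
$$
Integration yields \eqref{eq:id}.

Let $y_1=y(1)$. Since $(y^2)'\geq4\theta^4(1-\theta)$, we have $y_1^2-y_0^2\geq2/15$. The lower bound in \eqref{eq:Ibounds} then follows from
$$
4I^2=(y_1R^2-y_0a_0^2)^2=(y_1^2-y_0^2)(R^4-a_0^4)+(y_1a_0^2-y_0R^2)^2 .
$$
For the upper bound, \eqref{eq:rel} shows that for every real $V$,
$$
2P^2\Theta^3\leq2P^2\Theta^2V^2+|(P^2)'|\frac{(1-V)^2}{\xi}.
$$
Take $V=(1-\sqrt{\xi/\lambda})_+$ with $\lambda>0$, so that $\int_0^\infty V^4=\lambda/15$. Integrating and using the Cauchy--Schwarz inequality, we get $3I\leq2R\sqrt{I\lambda/15}+(R^2-a_0^2)/\lambda$. It remains to minimize over $\lambda$.
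\end{proof}

\subsection{Main results: the best flux with $N$ ribs}\label{sec:main}

We begin with an inlet wider than the minimal radius.

\begin{theorem}\label{th:cube}
Let $R>a_0$ and $V_0>\ell a_0^2$, and let $I$ be given by \eqref{eq:profile}. As $N\to+\infty$,
$$
\sup_{a\in\mathcal V_N}F(a)=k(T_d-T_\infty)\Big(3\pi(\beta I^2N)^{1/3}+\frac43a_0\log N+O(1)\Big).
$$
The same expansion holds for the supremum over $\mathcal A_N$.
\end{theorem}

Neither of the two terms depends on $V_0$, $\ell$ or $h_r$. The explicit bounds \eqref{eq:Ibounds} determine the leading coefficient within a factor $2^{1/3}$, and become sharp as $R\to a_0$.

The next theorem shows that the leading term can be reached in essentially one way. Set
\begin{equation}\label{eq:eps}
\e=\e_N=\Big(\frac{I}{\beta N}\Big)^{1/3},\qquad\text{so that}\qquad(\beta I^2N)^{1/3}=\frac I\e .
\end{equation}

\begin{theorem}\label{th:shape}
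Let $R>a_0$, and let $a_N\in\mathcal A_N$ satisfy $F(a_N)/\sup_{\mathcal A_N}F\to1$. Denote by $m_N$ the core of $a_N$ and by $z_1^N,\dots,z_N^N$ any choice of its crests. Then
$$
\sup_{x\in[0,\ell]}\big|m_N(x)-P(x/\e_N)\big|\to0,\qquad\frac1N\sum_{i=1}^N\delta_{z_i^N/\e_N}\rightharpoonup\frac{P^2\Theta^4}{I}\,d\xi,
$$
the second convergence being the weak convergence of probability measures on $[0,+\infty)$.
\end{theorem}

The core of a nearly optimal fin is thus the thinnest allowed cylinder together with a flat skirt, of thickness of order $N^{-1/3}$, which covers the inlet and carries almost all the ribs. When $R=a_0$ there is no room for a skirt, and the growth is much slower.

\begin{theorem}\label{th:log}
Let $R=a_0$ and $V_0>\ell a_0^2$. As $N\to+\infty$,
$$
\sup_{a\in\mathcal V_N}F(a)=k(T_d-T_\infty)\big(4a_0\log N+O(1)\big).
$$
The same expansion holds for the supremum over $\mathcal A_N$.
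\end{theorem}

Here the leading term does not even depend on $h$. The profiles $a_{S,N}$ of \cite[Eq.~(12)]{MNP} belong to $\mathcal A_N$ with $R=a_0$. Their three-dimensional flux therefore satisfies $E(a_{S,N})\leq4a_0\log N+C$, whatever their surface $S$.

Finally, an isothermal lateral surface of area $2\pi S$ would release the flux $2\pi hS(T_d-T_\infty)$. In the one-dimensional model, the sequences of \cite{MNP} reach this value up to an error independent of $S$. The last theorem says how many ribs are needed to approach it in three dimensions.

\begin{theorem}\label{th:surf}
Let $S=S_N$ tend to $+\infty$ with $N$. Then
$$
\sup_{a\in\mathcal S_{N,S}}F(a)\sim2\pi hS\,(T_d-T_\infty)
$$
holds if and only if $S=o(N^{1/3})$ in the case $R>a_0$, and if and only if $S=o(\log N)$ in the case $R=a_0$.
\end{theorem}

\begin{remark}
The exponent $1/3$ can be guessed as follows. A skirt of thickness $\e$ has conductance of order $1/\e$. It can carry $N$ ribs of thickness $\e/N$, whose total conductance is of order $N\sqrt{\e/N}$. The two act in series, and they balance when $\e\sim N^{-1/3}$.

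Two classical ideas enter the proofs. In the upper bound we choose a test temperature that makes the estimate independent of the design, as Duffin \cite{Duffin} did with a linear temperature. Proposition \ref{prop:low} is an instance of Rayleigh's cutting method (see \cite{DS}), combined with the usual conductance of a rectangular fin.
\end{remark}

\subsection{Proof of Theorem \ref{th:cube} (the cube-root law)}\label{sec:p1}

Since $\mathcal V_N\subset\mathcal A_N$, it suffices to prove the upper bound on $\mathcal A_N$ and the lower bound on $\mathcal V_N$. We take $N$ large.

\paragraph{Step 1. The main term of the upper bound.}
Let $a\in\mathcal A_N$. We apply Proposition \ref{prop:up} with
$$
L=\e\xi_0,\qquad U(x)=\min\{1,(1+\e)\Theta(x/\e)\},\qquad p=\e^{-2}(U^2+\e).
$$
Writing $\xi=x/\e$, we have
$$
\frac{(1-U)^2}{x}\leq\frac{W(\xi)}{\e},\qquad pU^2\leq\frac{\Theta(\xi)^4+5\e}{\e^2},\qquad\beta\sum_iq(z_i)\leq\beta N\e^2=\frac I\e .
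$$
Let $A(\xi)=m(\e\xi)^2$. This function is nonincreasing and $A(0)=R^2$. Since $\Theta^4=-W'$ and $W(\xi_0)=1/\xi_0$, we obtain
\begin{align*}
\e B&\leq-\int_0^{\xi_0}(WA)'\,d\xi+W(\xi_0)\big(A(\xi_0)-a_0^2\big)+I+C\e\\
&=W(0)R^2-W(\xi_0)a_0^2+I+C\e=3I+C\e,
\end{align*}
by \eqref{eq:id}. The profile $a$ no longer appears.

\paragraph{Step 2. The remainder is bounded.}
By \eqref{eq:sqrt}, we have $(1-U)^2\leq Cx/\e$ and $U'^2\leq C/(\e x)$. This bounds the first two terms of the integral in $\mathcal R$. Again by \eqref{eq:sqrt}, $U=1$ on $[0,c\e^3]$ and $U\geq1/2$ on $[0,c\e]$. Thus $p\geq1/(4\e^2)$ on $[0,c\e]$, while $p\geq1/\e$ everywhere. It follows that
$$
\int_0^L\frac{U'^2}{p}dx\leq C\e\int_{c\e^3}^{c\e}\frac{dx}x+C\int_{c\e}^{L}\frac{dx}x\leq C .
$$
Since $p'=2\e^{-2}UU'$, we have $U^2p'^2/p^3\leq4U'^2/p$. Finally $p$ and $q$ are monotone and $q\leq\e^2$, so the last two terms contribute at most $\e^2(1+\log(1+1/\e))$. Hence $\mathcal R\leq C$, and
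$$
E(a)\leq\frac{3\pi I}\e+4a_0\log\frac1\e+C .
$$
In view of \eqref{eq:eps}, this is the required upper bound.

\paragraph{Step 3. Construction of a comb.}
Define $\eta>0$ by $I/(\beta\eta^3)+\ell/\eta^2=N$. Then $\e^{-3}=\eta^{-3}+(\beta\ell/I)\eta^{-2}$, whence $1/\eta=1/\e+O(1)$. Set
$$
L=\eta\xi_0,\qquad\alpha(x)=P(x/\eta),\qquad\gamma_*(x)=\eta^{-2}(P\Theta^2)(x/\eta),\qquad H=\sqrt\eta .
$$
The integral of $\gamma_*^2/\beta+\eta^{-2}$ over $[0,\ell]$ equals $N$. Choose $0=x_0<\dots<x_N=\ell$ so that its integral over each $J_j$ equals $1$. As $\gamma_*$ is nonincreasing and $P$ is Lipschitz,
$$
t_j\leq\eta^2,\qquad\sqrt{\beta/t_j}\geq\gamma_*(x_j),\qquad d_j\leq Ct_j/\eta\leq C\eta .
$$
In particular $H-d_j\geq\eta$. The profiles \eqref{eq:comb} satisfy $\vol(a_\sigma)\leq\ell a_0^2+C\sqrt\eta$, so they belong to $\mathcal V_N$ for $N$ large and $\sigma$ small.

By \eqref{eq:g}, we have $\sqrt{\beta/t_j}-C\leq\gamma_j\leq\sqrt{\beta/t_j}$ and $\gamma_j\geq c/\eta$. The first inequality in \eqref{eq:two} then gives $1/g\leq1/\gamma_j+C/(\eta\gamma_j^2)$. Consequently, on $J_j$,
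\begin{equation}\label{eq:glow}
\frac1g\leq C\eta,\qquad g\geq\gamma_j-\frac C\eta\geq\gamma_*(x_j)-\frac C\eta .
\end{equation}

\paragraph{Step 4. The flux of the comb.}
From \eqref{eq:glow} we deduce
$$
\int_0^L(\gamma_*-g)_+dx\leq\sum_jt_j\big(\gamma_*(x_{j-1})-\gamma_*(x_j)\big)+\frac{CL}{\eta}\leq\eta^2\gamma_*(0)+C\leq C .
$$
The map $G\mapsto GK/(G+K)$ is nondecreasing and $1$-Lipschitz. In bounding the integral over $(0,L)$ from below, we may therefore replace $G$ by $G_*=\alpha\gamma_*$ at a bounded cost. By \eqref{eq:rel}, with $\xi=x/\eta$,
$$
G_*=\frac{P^2\Theta^2}{\eta^2},\qquad K=\frac{P^2\Theta^3}{\eta^2(1-\Theta)},\qquad\frac{G_*K}{G_*+K}=\frac{P^2\Theta^3}{\eta^2}.
$$
On $(L,\ell_1)$ we use the second inequality in \eqref{eq:two}, together with $1/g\leq C\eta$. Proposition \ref{prop:low} and \eqref{eq:id} yield
\begin{align*}
\liminf_{\sigma\to0}E(a_\sigma)&\geq\frac{2\pi}\eta\int_0^{\xi_0}P^2\Theta^3d\xi-C+\int_L^{\ell_1}\frac{4(a_0-x)}{x+C\eta}\,dx\\
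&\geq\frac{3\pi I}\eta+4a_0\log\frac1\eta-C .
\end{align*}
Since $1/\eta=1/\e+O(1)$, the theorem is proved.\qed

\subsection{Proof of Theorem \ref{th:shape} (the limiting shape)}

By Theorem \ref{th:cube}, the assumption means that $\e E(a_N)\to3\pi I$. It is enough to prove the two convergences along a subsequence of an arbitrary subsequence.

\paragraph{Step 1. A limiting inequality.}
Let $A_N(\xi)=m_N(\e\xi)^2$, and define measures on $[0,\xi_0]$ by
$$
\omega_N=-A_N'\,d\xi+\big(A_N(\xi_0)-a_0^2\big)\delta_{\xi_0},\qquad\mu_N=\frac1N\sum_i\delta_{\min\{z_i^N/\e,\,\xi_0\}} .
$$
They are nonnegative, with masses $R^2-a_0^2$ and $1$. Along a subsequence they converge weakly to measures $\omega$ and $\mu$. Then $A_N$ converges almost everywhere to $A(\xi)=a_0^2+\omega((\xi,\xi_0])$.

Let $V:[0,\xi_0]\to[0,1]$ and $Q:[0,\xi_0]\to(0,+\infty)$ be Lipschitz, with $V(0)=1$ and $V(\xi_0)=0$. Apply Proposition \ref{prop:up} with $L=\e\xi_0$, $U=V(\cdot/\e)$ and $p=\e^{-2}Q(\cdot/\e)$. The remainder $\mathcal R$ stays bounded as $N\to+\infty$. The function $(1-V)^2/\xi$ is continuous and vanishes at $0$. Multiplying by $\e/\pi$ and passing to the limit, we get
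\begin{equation}\label{eq:lim}
3I\leq\int_{(0,\xi_0]}\frac{(1-V)^2}{\xi}\,d\omega+\int_0^{\xi_0}QAV^2d\xi+I\int_{[0,\xi_0)}\frac{V^2}{Q}\,d\mu .
\end{equation}

Fix $\varphi\in C_c^\infty(0,\xi_0)$ and $\psi\in C^\infty([0,\xi_0])$, and let $V_s=\Theta+s\varphi$ with $|s|$ small. For $\tau>0$, the functions $V=\min\{1,(1+\tau)V_s\}$ and $Q=(1+s\psi)V^2+\tau$ are admissible in \eqref{eq:lim}. They satisfy $(1-V)^2\leq(1-V_s)^2$ and $V^2/Q\leq1/(1+s\psi)$. Letting $\tau\to0$ gives $3I\leq\Psi(s)$, where
$$
\Psi(s)=\int_{(0,\xi_0]}\frac{(1-V_s)^2}{\xi}\,d\omega+\int_0^{\xi_0}(1+s\psi)AV_s^4\,d\xi+I\int_{[0,\xi_0)}\frac{d\mu}{1+s\psi}.
$$

\paragraph{Step 2. Identification of the limit.}
By Fubini's theorem, \eqref{eq:rel} and \eqref{eq:id},
$$
\int_{[0,\xi_0]}W\,d\omega+\int_0^{\xi_0}A\Theta^4d\xi=W(0)R^2-W(\xi_0)a_0^2=2I .
$$
Hence $\Psi(0)=3I-W(0)\,\omega(\{0\})-I\mu(\{\xi_0\})$. Since $\Psi\geq3I$, both atoms vanish and $\Psi'(0)=0$. As $\varphi$ and $\psi$ are arbitrary, this means that
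$$
\mu=\frac{A\Theta^4}{I}\,d\xi\quad\text{on }[0,\xi_0],\qquad-A'=\omega=\frac{2\xi\Theta^3}{1-\Theta}\,A\quad\text{on }(0,\xi_0).
$$
Moreover $A(0^+)=R^2$, because $\omega(\{0\})=0$. By \eqref{eq:rel}, $P^2$ solves the same linear equation, whose coefficient is bounded, with the same initial value. Therefore $A=P^2$.

The functions $m_N(\e\,\cdot)$ are nonincreasing with values in $[a_0,R]$, and $P$ decreases continuously from $R$ to $a_0$. Their convergence to $P$ is thus uniform on $[0,\ell/\e]$. Finally, $\mu(\{\xi_0\})=0$ implies that the proportion of crests beyond $\e\xi_0$ tends to zero. The second convergence follows.\qed

\subsection{Proof of Theorem \ref{th:log} (the logarithmic law)}

For the upper bound, apply Proposition \ref{prop:up} with $L=1/N$, $U=1-Nx$ and $p=N$. Since $m\equiv a_0$, we have $B\leq a_0^2+\beta$ and $\mathcal R\leq C$. Hence $E(a)\leq4a_0\log N+C$ on $\mathcal A_N$.

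For the lower bound, take the comb with $\alpha\equiv a_0$, $H=N^{-1/4}$ and nodes $\ell_1N/i^2$, where $i$ runs over the integers between $\sqrt N$ and $N$. It belongs to $\mathcal V_N$ for $N$ large. We have $x_0=\ell_1/N$, $\ell_1/4\leq x_n\leq\ell_1$, $d_j=0$, and $t_j\leq Cx^{3/2}N^{-1/2}$ for every $x\in J_j$. By \eqref{eq:two},
$$
\frac1g\leq C\big(\sqrt{t_j}+t_jN^{1/4}\big)\leq Cx^{3/4}N^{-1/4}.
$$
Proposition \ref{prop:low} and the second inequality in \eqref{eq:two} now give
$$
\liminf_{\sigma\to0}E(a_\sigma)\geq\int_{x_0}^{x_n}4(a_0-x)\Big(\frac1x-\frac{C}{N^{1/4}x^{5/4}}\Big)dx\geq4a_0\log N-C .
$$
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{th:surf} (the lateral surface constraint)}\label{sec:p4}

Taking $v=1$ in \eqref{eq:E} gives $E\leq\pi\beta S+C$ on $\mathcal S_{N,S}$. Since $k\pi\beta=2\pi h$, we must decide when $\sup E\sim\pi\beta S$. Write $\Lambda_N=N^{1/3}$ if $R>a_0$, and $\Lambda_N=\log N$ if $R=a_0$.

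\paragraph{Step 1. The condition is necessary.}
Suppose that $\Lambda_N\leq MS$ along a subsequence, for some constant $M$. Fix $\tau\in(0,1)$ and $a\in\mathcal S_{N,S}$. Let $E_\tau(a)$ be the minimum \eqref{eq:E} for the coefficients $\beta/\tau$ and $\beta_r/\tau$, and let $u_\tau$ be the minimizer. The function $v=1-\tau+\tau u_\tau$ satisfies $v^2\leq1-\tau+\tau u_\tau^2$. Using it in \eqref{eq:E}, we get
$$
E(a)\leq(1-\tau)(\pi\beta S+C)+\tau^2E_\tau(a).
$$
By Theorem \ref{th:cube} or Theorem \ref{th:log}, $\limsup_N\Lambda_N^{-1}\sup_{\mathcal A_N}E_\tau\leq C\tau^{-1/3}$. Along the subsequence, therefore,
$$
\limsup\ \frac{\sup_{\mathcal S_{N,S}}E}{\pi\beta S}\leq1-\tau+CM\tau^{5/3}.
$$
The right-hand side is less than $1$ for $\tau$ small.

\paragraph{Step 2. The condition is sufficient.}
Assume that $S=o(\Lambda_N)$ and fix $\lambda\in(0,1)$. We use combs with $N$ ribs, whose height is defined by
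$$
2H\sum_{j=1}^N\alpha(x_{j-1})=\lambda S,\qquad\text{so that}\qquad c\,\frac SN\leq H\leq C\,\frac SN .
$$
The increasing part of $a_\sigma^2$ on $J_j$ rises by at most $2H\alpha(x_{j-1})+H^2$. The total decrease of $a_\sigma^2$ exceeds its total increase by $R^2-a_0^2$. Hence, for $N$ large,
$$
\surf(a_\sigma)\leq\int_0^\ell\Big(a_\sigma+\frac12|(a_\sigma^2)'|\Big)dx\leq\lambda S+NH^2+C\leq S .
$$
We claim that $\alpha$ and the nodes can be chosen so that, uniformly in $j$ and in $x\in(x_0,x_N)$,
\begin{equation}\label{eq:small}
d_j/H\to0,\qquad t_j\to0,\qquad H^2/t_j\to0,\qquad G/K\to0 .
\end{equation}
By \eqref{eq:g}, the first three conditions imply that $g\sim\beta H/t_j$ uniformly.

If $R>a_0$, let $L=\sqrt{S/N}$, let $\alpha$ be affine on $[0,L]$, and let $x_j=jL/N$. Then $d_j/H\leq C/S$ and $H^2/t_j\leq C\sqrt{S^3/N}$. Moreover $G/K=gx/|\alpha'|\leq CSL=C\sqrt{S^3/N}$.

If $R=a_0$, let $x_j=\ell_1N^{(j-N)/(2N)}$. Then $d_j=0$, and $t_j\sim x\log N/(2N)$ uniformly for $x\in J_j$. Thus $H^2/t_j\leq CS^2/\sqrt N$ and $G/K\leq Cgx\leq CS/\log N$.

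In both cases \eqref{eq:small} holds, and Proposition \ref{prop:low} gives
$$
\liminf_{\sigma\to0}E(a_\sigma)\geq(1-o(1))\,2\pi\beta H\sum_j\alpha(x_{j-1})=(1-o(1))\,\lambda\pi\beta S .
$$
Since $\lambda<1$ is arbitrary, the proof is complete.\qed

\section{Comments and conclusion}\label{sec:ccl}

\subsection{Extension to a variable convective coefficient}

Section 4.1 of \cite{MNP} allows $h$ to depend on $x$. If $h$ is positive and Lipschitz on $[0,\ell]$, Theorems \ref{th:cube} and \ref{th:log} remain true with $\beta=2h(0)/k$, the error terms now depending on the function $h$.

Indeed, the test function of Proposition \ref{prop:up} vanishes on $\Gamma_{lat}\cap\{x>L\}$. That proposition therefore holds with $\beta+CL$ in place of $\beta$, which changes $B$ by a bounded amount in both proofs. Proposition \ref{prop:low} holds with $\min_{J_j}2h/k$ in place of $\beta$ in the definition of $\gamma_j$. In the proof of Theorem \ref{th:cube}, this multiplies $\gamma_j$ by $1+O(\eta)$ on the intervals meeting $[0,L]$. The bound $g\geq\gamma_*(x_j)-C/\eta$ persists there, because $\gamma_*\leq R/\eta^2$. Everywhere else, only the order of magnitude of $\gamma_j$ was used.

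\subsection{Conclusion and perspectives}

For fins of the form $\{r<a(x)\}$ with fixed inlet and outlet, the three-dimensional flux is unbounded under a volume constraint, as the one-dimensional model predicts. The geometry needed is very different in the two models. One rib suffices in dimension one. In dimension three, a large flux $F$ requires a number of ribs of order $F^3$ if $R>a_0$, and exponentially large in $F$ if $R=a_0$.

As in \cite{MNP}, the convective coefficient does not depend on the shape, whereas a real fluid cools narrow grooves less efficiently. Since \eqref{eq:E} is monotone in this coefficient, our upper bounds hold for every nonnegative coefficient bounded by $h$, even one that depends on the shape. They are limits imposed by conduction alone. The matching lower bounds are statements about the model \eqref{eq:T} only.

We have not determined whether the $O(1)$ terms converge, nor described the best fin for a fixed small $N$. Our bounds also do not cover bodies outside the class $\{r<a(x)\}$, such as coaxial tubes or longitudinal blades standing on the inlet. Comparing these geometries at equal complexity would be a natural next step.

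\end{document}
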